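\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[Extrapolation of Riesz type inequalities]{Extrapolation of Banach space valued Riesz type inequalities on discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ivanisvili and Volberg studied two dimension independent $L^p(X)$ inequalities for the Riesz transforms $\Delta^{-1/2}D_i$ on the Hamming cube: the estimate from below, for families $f_1,\dots,f_n$, and the estimate from above. We ask whether the class of admissible Banach spaces $X$ changes with $p$. For every $X$ we prove that the estimate from below holds for all $1<p<\infty$ if it holds for one such $p$, and that the estimate from above holds for all $2\le p<\infty$ if it holds for one such $p$. In particular, the estimate from below holds in $L^q$ and in the Schatten class $S_q$ for all $1<p,q<\infty$, and its best scalar constant has order $p$ as $p\to\infty$. The proofs use partial balayage and a scale dependent change of weight.
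\end{abstract}

\subjclass[2020]{46B09; 42B20; 60E15}
\keywords{Hamming cube; Riesz transforms; extrapolation; UMD spaces}

\maketitle
\tableofcontents

\section{Introduction}

Let $\Om_n=\{-1,1\}^n$ carry the uniform probability. For $\eps\in\Om_n$, let $\eps^{(i)}$ be $\eps$ with the $i$-th sign changed. Put
$$
D_if(\eps)=\frac{f(\eps)-f(\eps^{(i)})}2,\qquad \Delta=\sum_{i=1}^nD_i,\qquad P_t=e^{-t\Delta},\qquad L=\Delta^{1/2}.
$$
Our $\Delta$ is nonnegative, and $L^{-1}$ is zero on constants. Since $L=c\int_0^\infty(I-P_t)\,t^{-3/2}dt$, we have
\begin{equation}\label{markov}
Lf(\eps)=\sum_{\eta\ne\eps}\nu(\eps,\eta)\big(f(\eps)-f(\eta)\big),\qquad \nu(\eps,\eta)=\nu(\eta,\eps)>0 .
\end{equation}

Banach spaces are real and nonzero. For a finite sequence $x=(x_i)$ and a double sequence $(x^k_i)$ in a Banach space we write
$$
|x|=\Big(\bE\Big\|\sum_i\delta_ix_i\Big\|^2\Big)^{1/2},\qquad
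|(x_i^k)|=\Big(\bE\Big\|\sum_{k,i}\sigma_k\delta_ix^k_i\Big\|^2\Big)^{1/2},
$$
where $\delta_i,\sigma_k$ are independent random signs. For a sequence valued function $V$, the symbol $\|V\|_p$ means the $L^p$ norm of $|V|$. Constants never depend on $n$.

The vector valued Riesz estimates on $\Om_n$ were introduced in \cite{IV} as problems in three parameters: a power of $\Delta$, an exponent $p$, and a space $X$. We fix the power $1/2$ and ask whether the last two parameters interact at all. We show that they do not, apart from the known restriction $p\ge2$ in the estimate from above.

\section{Formula}

Let $\xi(\tau)$, $\tau\ge0$, be the random walk on $\Om_n$ with generator $-\Delta$, started at $(1,\dots,1)$. Its coordinates are independent, $\bE\xi_i(\tau)=e^{-\tau}$, and $P_\tau f(\eps)=\bE f(\eps\xi(\tau))$. By \cite[Lemma 2.1]{IVHV},
\begin{equation}\label{heat}
D_iP_\tau f(\eps)=\bE\big[\omega_i\,f(\eps\xi(\tau))\big],\qquad \omega_i=\frac{\xi_i(\tau)-e^{-\tau}}{2\sinh\tau}.
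\end{equation}
We use this formula at a random time, which makes the Laplacian a kernel of the same kind.

\begin{lem}\label{formula}
Let $t>0$, and let $\zeta$ have density $\zeta^{N-1}e^{-\zeta}/(N-1)!$, $N\ge3$, and be independent of the walk. Put $\tau=t\zeta$, $\xi=\xi(\tau)$, $\omega_0=(N-1)/\zeta-1$ and $J=(I+t\Delta)^{-N}$. Then
$$
Jf(\eps)=\bE f(\eps\xi),\qquad t\Delta Jf(\eps)=\bE[\omega_0f(\eps\xi)],\qquad D_iJf(\eps)=\bE[\omega_if(\eps\xi)].
$$
For $2\le s<N$ we have $\|\omega_0\|_s\le C$, and for all real $c_1,\dots,c_n$,
\begin{equation}\label{ros}
\Big\|t\sum_{i=1}^nc_i\omega_i\Big\|_s\le C\Big(t\sum_ic_i^2\Big)^{1/2}+C\Big(t\sum_i|c_i|^s\Big)^{1/s},\qquad C=C(s,N).
\end{equation}
\end{lem}

\begin{proof}
The identities follow from \eqref{heat} and from
$$
\bE e^{-\zeta z}=(1+z)^{-N},\qquad \bE\big[(N-1)\zeta^{-1}e^{-\zeta z}\big]=(1+z)^{1-N}.
$$
Given $\zeta$, the variables $\xi_i-e^{-\tau}$ are independent and centered, with $s$-th absolute moment at most $2^{s-1}\tau$ for every $s\ge2$. Also $t/\sinh\tau\le1/\zeta$. Rosenthal's inequality \cite{R} bounds the conditional $L^s$ norm of $t\sum c_i\omega_i$ by
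$$
C\zeta^{-1/2}\Big(t\sum c_i^2\Big)^{1/2}+C\zeta^{-1+1/s}\Big(t\sum|c_i|^s\Big)^{1/s}.
$$
It remains to note that $\bE\zeta^{-s}<\infty$.
\end{proof}

\section{Estimates from below and from above: the role of $p$}

Let $B_p(X)$ be the best constant, over all $n$ and all $f_1,\dots,f_n:\Om_n\to X$, in the \emph{estimate from below}
\begin{equation}\label{below}
\Big\|\sum_{i=1}^n\Delta^{-1/2}D_if_i\Big\|_p\le B_p(X)\,\big\|(D_if_i)_i\big\|_p .
\end{equation}
For $f_1=\dots=f_n=f$ the left side is $\|\Delta^{1/2}f\|_p$. Let $A_p(X)$ be the best constant in the \emph{estimate from above}
\begin{equation}\label{above}
\|Rf\|_p\le A_p(X)\,\|f\|_p,\qquad Rf=(\Delta^{-1/2}D_if)_i .
\end{equation}
By Kahane's inequality, these are equivalent to (3.4) and (3.6) of \cite{IV}, with $a=1/2$. Both constants are at least $1$. Lust-Piquard \cite{LP} proved that $A_p(\bR)<\infty$ for $2\le p<\infty$. Lamberton's example, recorded there, shows that $A_p(\bR)=\infty$ for $1<p<2$.

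\begin{thm}\label{thmB}
Let $X$ be any Banach space. If $B_{p_0}(X)<\infty$ for one $p_0\in(1,\infty)$, then $B_p(X)<\infty$ for all $p\in(1,\infty)$. Moreover, $B_p(X)\le Cp\,B_2(X)$ for $p\ge4$, with an absolute constant $C$.
\end{thm}

\begin{thm}\label{thmA}
Let $X$ be any Banach space. If $A_{p_0}(X)<\infty$ for one $p_0\in[2,\infty)$, then $A_p(X)<\infty$ for all $p\in[2,\infty)$. Moreover, $A_p(X)\le Cp\,A_2(X)$ for $p\ge4$, with an absolute constant $C$.
\end{thm}

\begin{cor}\label{cor}
Let $1<p,q<\infty$.
\begin{enumerate}
\item If $B_p(X)<\infty$, then $B_p(L^q(\mu;X))<\infty$. In particular, \eqref{below} holds in $L^q$ and in every mixed norm space $L^{q_1}(\cdots(L^{q_m}))$ with $1<q_j<\infty$.
\item $B_p(S_q)<\infty$. If $p,q\ge2$, then also $A_p(S_q)<\infty$.
\item $cp\le B_p(\bR)\le Cp$ for $p\ge4$, with absolute constants $c,C>0$.
\end{enumerate}
\end{cor}

\begin{rem}
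Theorem 6.1 of \cite{IV} gives \eqref{below} for $X=L^q$ when $2\le q\le p$. The regimes $2\le p<q$ and $1<p<2<q$ are left open in Section 8 of that paper, and part \textup{(1)} settles them. The scalar bound in \cite{ELP,IV} is $B_p(\bR)\le Cp^{3/2}$. The order $p$ in part \textup{(3)} is the one predicted in \cite{IV}.
\end{rem}

\begin{rem}
For the scalar estimate from above, linear growth in $p$ is already known; see \cite{DIPV} for its history, a Bellman function proof, and sharpness. The scalar fractional substitute for \eqref{above} in the range $1<p<2$ was obtained in \cite{XZ,JLZZ}. Extensions of \cite{LP} to groups are in \cite{JMP}.
\end{rem}

\subsection{Why the usual arguments do not apply}
In Gauss space the dimension independent Riesz estimates hold exactly in UMD spaces (see \cite{P} for sufficiency), so their independence of $p$ is inherited from the UMD property. On the cube, \eqref{below} implies UMD (Lemma \ref{umd}) but is strictly stronger (Proposition \ref{cex}). Calder\'on--Zygmund extrapolation gives constants that depend on $n$. Lamberton's example shows that this cannot be repaired for general operators.

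Interpolation does not apply directly to \eqref{below} either. Call $V=(V_i)$ an \emph{odd field} if $V_i(\eps^{(i)})=-V_i(\eps)$ for all $i$, that is, $V_i=D_iV_i$. Then \eqref{below} reads
$$
\Big\|L^{-1}\sum_iV_i\Big\|_p\le B_p(X)\|V\|_p\qquad\text{for all odd fields }V.
$$
The natural projection $(V_i)\mapsto(D_iV_i)$ onto odd fields is not uniformly bounded for $p\ne2$, even for scalars. For $p<2$, take every $V_i$ to be the indicator of the same point; for $p>2$, use duality.

\subsection{Plan}
In Section \ref{up} we raise $p$ in \eqref{below}. The same tools give Theorem \ref{thmA} in Section \ref{ab}. Lowering $p$ in \eqref{below} is the hardest step and occupies Section \ref{down}. Corollary \ref{cor} is proved in Section \ref{ex}.

\section{Raising $p$ in the estimate from below}\label{up}

\subsection{Partial balayage}
The scalar part of the next lemma is the finite form of the decomposition that Ouyang, Spector and Stockdale \cite{OSS} used for the weak type $(1,1)$ of the Riesz vector on $\bR^n$. A version on graphs is in \cite{W}. We add a vector valued function dominated by the scalar solution.

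\begin{lem}\label{bal}
Let $Z$ be a Banach space, and let $h:\Om_n\to Z$ satisfy $\|h\|\le1$ and $\bE\|h\|\le t<1/2$. Then $h=\mu+Lw$, where $\|\mu\|\le1/2$, $\bE\|\mu\|\le t$, and $\|w\|\le U$ for a scalar function $U\ge0$. The set $O=\{U>0\}$ has probability at most $2t$, and
\begin{equation}\label{Lw}
\|Lw\|_s\le2t^{1/s},\qquad \|LU\|_s\le2t^{1/s},\qquad 1\le s<\infty .
\end{equation}
\end{lem}

\begin{proof}
Minimize $\frac12\bE[ULU]-\bE[(\|h\|-\frac12)U]$ over $U\ge0$. The minimum is attained, because the functional is at least
$$
\tfrac12\|U-\bE U\|_2^2-\|U-\bE U\|_2+(\tfrac12-t)\bE U .
$$
At a minimizer, $m:=\|h\|-LU$ is at most $1/2$, with equality on $O$. Off $O$ we have $LU\le0$ by \eqref{markov}, so $m\ge0$ everywhere. Since $\bE m=\bE\|h\|\le t$, the probability of $O$ is at most $2t$.

Put $\kappa=1/(2U)$ on $O$. The restriction of the matrix $L+\kappa$ to $O\times O$ is strictly diagonally dominant, with nonpositive entries off the diagonal. Hence its inverse has nonnegative entries. Solve $(L+\kappa)w=h$ on $O$, with $w=0$ off $O$. The function $U$ solves the same system with right side $\|h\|$, so $\|w\|\le U$.

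Let $\mu=h-Lw$. On $O$ we have $\|\mu\|=\kappa\|w\|\le1/2=m$. Off $O$, \eqref{markov} gives $\|\mu\|\le\|h\|-LU=m$. Finally $\|h\|_s,\|m\|_s\le t^{1/s}$, which gives \eqref{Lw}.
\end{proof}

We call such a $w$, together with $U$ and $O$, a \emph{potential of size $t$}. Its derivatives do not vanish outside $O$, so the edges that leave $O$ must be counted. For $\eps\in O$ put
$$
I(\eps)=\{i:\eps^{(i)}\notin O\},\qquad b(\eps)=U(\eps)\sqrt{\#I(\eps)},
$$
and put $b=0$ off $O$. Since $D_iU(\eps)=U(\eps)/2$ for $i\in I(\eps)$, we have $b\le2|(D_iU)_i|=2|R(LU)|$. Therefore
\begin{equation}\label{b}
\|b\|_s\le C_s\,t^{1/s},\qquad 1\le s<\infty .
\end{equation}
For $s>2$ this follows from \eqref{Lw} and $A_s(\bR)<\infty$. For $s\le2$ it follows, with an absolute constant, from $A_2(\bR)=1$ and H\"older's inequality on $O$.

\subsection{A rearrangement inequality}
Let $F^*$ be the decreasing rearrangement of $\|F\|$ on $(0,\infty)$, and put
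$$
\cM_sF(t)=\Big(\frac1t\int_0^t(F^*)^s\Big)^{1/s}.
$$
If a set $E$ has probability at most $3t$, then
\begin{equation}\label{loc}
\|F\one_E\|_s\le3t^{1/s}\cM_sF(t).
\end{equation}
The use of the difference $\cM_1F(t)-\cM_1F(2t)$ below goes back to \cite{BDS,BK}.

\begin{lem}\label{crit}
Let one of the spaces $Z,Z'$ be the dual of the other. Let $F:\Om_n\to Z$, $G\ge0$ and $1\le s<p<\infty$. Suppose that
$$
|\bE\la F,Lw\ra|\le t\,\cM_sG(t)
$$
for all $t<1/2$ and all $Z'$-valued potentials $w$ of size $t$. Then
$$
\|F\|_p\le C(p,s)\big(\|G\|_p+\|F\|_1\big),
$$
and $C(p,2)\le Cp$ for $p\ge4$.
\end{lem}

\begin{proof}
The number $t\cM_1F(t)$ is the supremum of $|\bE\la F,h\ra|$ over $h$ with $\|h\|\le1$ and $\bE\|h\|\le t$. For $t<1/2$, write $h=\mu+Lw$ by Lemma \ref{bal}. The function $2\mu$ is admissible for $2t$, so
$$
\cM_1F(t)\le\cM_1F(2t)+\cM_sG(t),\qquad t<1/2 .
$$
For $t\ge1/2$ use $\cM_1F(t)\le\|F\|_1/t$. Take norms in $L^p(0,\infty)$ and apply Hardy's inequality:
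$$
(1-2^{-1/p})\|\cM_1F\|_p\le\Big(\frac p{p-s}\Big)^{1/s}\|G\|_p+2(p-1)^{-1/p}\|F\|_1 .
$$
Since $\|F\|_p\le\|\cM_1F\|_p<\infty$, the lemma follows.
\end{proof}

\subsection{The extrapolation}

\begin{prop}\label{raise}
For $1<p_0<p<\infty$ we have $B_p(X)\le C(p,p_0)B_{p_0}(X)$, where $C(p,2)\le Cp$ for $p\ge4$.
\end{prop}

\begin{proof}
Let $V$ be an odd field, $F=L^{-1}\sum_iV_i$, and let $w$ be an $X^*$-valued potential of size $t$. Put
$$
V_i'(\eps)=V_i(\eps)\one_O(\eps)\one_O(\eps^{(i)}).
$$
This field is odd, and $|V'|\le|V|\one_O$ by the contraction principle. Since $w$ vanishes off $O$,
$$
\bE\la F,Lw\ra=\bE\Big\la\sum_iV_i,w\Big\ra
=\bE\Big\la L^{-1}\sum_iV_i',Lw\Big\ra+\bE\,\one_O\Big\la\sum_{i\in I}V_i,w\Big\ra .
$$
By \eqref{Lw}, the first term is at most $2B_{p_0}(X)\|V\one_O\|_{p_0}t^{1/p_0'}$ in absolute value. For the second term,
$$
\Big\|\sum_{i\in I}V_i\Big\|=\Big\|\bE_\delta\Big(\sum_{i\in I}\delta_i\Big)\Big(\sum_j\delta_jV_j\Big)\Big\|\le\sqrt{\#I}\,|V| .
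$$
So that term is at most $\bE[b|V|]\le\|b\|_{p_0'}\|V\one_O\|_{p_0}$. By \eqref{b} and \eqref{loc}, Lemma \ref{crit} applies with $s=p_0$ and $G=C_{p_0}B_{p_0}(X)|V|$. Finally, $\|F\|_1\le B_{p_0}(X)\|V\|_p$.
\end{proof}

\section{The estimate from above}\label{ab}

For arbitrary fields the edges that leave $O$ are controlled by type $2$. We first check that the hypothesis provides it.

\begin{lem}\label{type}
If $A=A_p(X)<\infty$ for some $2\le p<\infty$, then $|x|\le T(\sum\|x_i\|^2)^{1/2}$ for all finite sequences in $X$, with $T=8A$.
\end{lem}

\begin{proof}
Let $n=2^m$, label the coordinates by the elements of $\mathbf F_2^m$, and put $z(\eps)=\sum_{i:\,\eps_i=-1}i$. Given $x_i$ in the unit ball, let $f(\eps)=x_{z(\eps)}$. Then $2D_if=x_z-x_{z+i}$ and $\Delta f=\frac n2(f-\bE f)$. Applying \eqref{above} to $Lf$ gives $|x|-\sqrt n\le2A\sqrt{2n}$. After padding with zeros, $|x|\le6A\sqrt n$ for any $n$ vectors of the unit ball.

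Given nonzero $y_j$, repeat each $y_j/\|y_j\|$ exactly $\lfloor M\|y_j\|^2\rfloor$ times, and let $M\to\infty$. The central limit theorem bounds the $L^2$ norm of the Gaussian sum $\sum g_jy_j$ by $6A(\sum\|y_j\|^2)^{1/2}$. The Rademacher sum is at most $\sqrt{\pi/2}$ times the Gaussian one.
\end{proof}

Let $Y=(X^n,|\cdot|)$. Its dual is $(X^*)^n$ with a norm $|\cdot|_*$, and Lemma \ref{type} gives $(\sum\|x_i^*\|^2)^{1/2}\le T|x^*|_*$.

\begin{proof}[Proof of Theorem \ref{thmA}]
\emph{From $p_0>2$ to $2$.} Let $V:\Om_n\to Y^*$ and $F=R^*V=L^{-1}\sum_iD_iV_i$. For an $X$-valued potential $w$ of size $t$,
$$
\bE\la F,Lw\ra=\sum_i\bE\la V_i,D_iw\ra .
$$
Since $(D_iw)_i=R(Lw)$, the points of $O$ contribute at most
$$
2A_{p_0}(X)\,t^{1/p_0}\,\big\||V|_*\one_O\big\|_{p_0'} .
$$
At a point $\eta\notin O$ we have $D_iw(\eta)=-w(\eta^{(i)})/2$. Substitute $\eps=\eta^{(i)}$. By the Cauchy--Schwarz inequality, these points contribute at most
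$$
\bE[b\widetilde G]\le\|b\|_{p_0}\|\widetilde G\one_O\|_{p_0'},\qquad
\widetilde G(\eps)=\Big(\sum_i\|V_i(\eps^{(i)})\|^2\Big)^{1/2}.
$$
Thus Lemma \ref{crit} applies with $s=p_0'$, $p=2$ and $G=C_{p_0}A_{p_0}(X)(|V|_*+\widetilde G)$. Now
$$
\|\widetilde G\|_2^2=\sum_i\bE\|V_i\|^2\le T^2\bE|V|_*^2,\qquad \|F\|_1\le A_{p_0}(X)\big\||V|_*\big\|_2 .
$$
So $R^*$ is bounded on $L^2$ uniformly in $n$, and $A_2(X)<\infty$.

\emph{From $2$ to $p>2$.} Let $F=Rf$, and let $w$ be a $Y^*$-valued potential of size $t$. Write $f=f'+f''$, where $f'=f\one_E$ and $E=O\cup\{\|f\|>f^*(t)\}$. By \eqref{Lw} and \eqref{loc},
$$
|\bE\la Rf',Lw\ra|\le6A_2(X)\,t\,\cM_2f(t).
$$
The function $f''$ vanishes on $O$ and is bounded by $f^*(t)\le\cM_2f(t)$. For $\eps\in O$, the derivative $D_if''(\eps)$ vanishes unless $i\in I(\eps)$. Hence $|(D_if'')_i|\le T\sqrt{\#I}\,f^*(t)$ on $O$, and
$$
|\bE\la Rf'',Lw\ra|=\Big|\sum_i\bE\la D_if'',w_i\ra\Big|\le Tf^*(t)\,\bE b\le CA_2(X)\,t\,\cM_2f(t).
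$$
Apply Lemma \ref{crit} with $s=2$ and $G=CA_2(X)\|f\|$, noting that $\|F\|_1\le A_2(X)\|f\|_p$.
\end{proof}

\section{Lowering $p$ in the estimate from below}\label{down}

Balayage of an odd field need not be odd, so we cannot dualize Section \ref{up}. Instead we divide the field by a weight that moves it from $L^p$ to $L^{p_0}$, and multiply the test function by the same weight. This is in the spirit of Rubio de Francia's extrapolation \cite{RdF}, except that no weighted inequality is assumed. The weight will change with the scale, and it will be smooth at each scale.

\subsection{The UMD property is necessary}

\begin{lem}\label{umd}
Let $1<p<\infty$ and $B_p(X)<\infty$. Then the Hilbert transform on $L^p(\mathbf T;X)$ has norm at most $2B_p(X)$. Hence $X$ is UMD by Bourgain's theorem \cite{Bo}.
\end{lem}

\begin{proof}
Let $\varphi(\vartheta)=\sum x_ke^{ik\vartheta}$ be an $X$-valued trigonometric polynomial, and let $\varphi^\sharp(\vartheta)=\sum|k|x_ke^{ik\vartheta}$. Take $\vartheta$ uniform on $\mathbf T$, and put
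$$
s=n^{-1/4},\qquad \Theta=\vartheta+s\sum_j\eps_j,\qquad f(\eps)=\varphi(\Theta).
$$
We have $e^{iks\sum\eps_j}=\prod_j(\cos ks+i\eps_j\sin ks)$. So the spectral measure of $\Delta$ at this function is binomial with parameters $(n,\sin^2ks)$. Consequently $Lf/(s\sqrt n)-\varphi^\sharp(\Theta)\to0$ in $L^2$ as $n\to\infty$.

Also $D_jf=s\eps_j\varphi'(\Theta)+O(s^2)$, with values in a fixed finite dimensional space. Hence $|(D_jf)_j|/(s\sqrt n)-\|\varphi'(\Theta)\|\to0$ uniformly.

Apply \eqref{below} with all $f_j=f$, and average the $p$-th powers in $\vartheta$. Since $\Theta$ is uniform, Fatou's lemma gives $\|\varphi^\sharp\|_p\le B_p(X)\|\varphi'\|_p$. But $\varphi^\sharp$ is the Hilbert transform of $\varphi'$, and $\varphi'$ is an arbitrary polynomial with zero mean.
\end{proof}

\subsection{Tools in UMD spaces}
Let $Z$ be UMD and $1<q<\infty$. We will take $Z$ to be $X$, $X^*$ or $Y=(X^n,|\cdot|)$. The last space is a subspace of $L^2(X)$, so its UMD constant is bounded in $n$. Put $t_k=2^{-k}$, where $k$ runs over an integer interval $|k|\le k_0$. No constant depends on $k_0$. We use three known results.

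\smallskip
(a) \emph{The Bourgain--Stein inequality} \cite[Theorem 4.2.23]{HNVW1}. For any filtration $(\mathcal F_k)$,
$$
\|(\bE[f_k|\mathcal F_k])_k\|_q\le C\|(f_k)_k\|_q .
$$

(b) \emph{Functional calculus} \cite{HP}, \cite[Section 10.7]{HNVW2}. Since $P_t$ is a positive contraction semigroup, $\Delta$ has a bounded $H^\infty$ calculus on $L^q(Z)$ in every sector of angle greater than $\pi/2$. The bound depends only on the angle, $q$ and the UMD constant. In particular, let $\alpha$ be holomorphic for $|\arg z|<3\pi/4$, with $|\alpha(z)|\le C\min(|z|,|z|^{-1})^{1/4}$. Then
$$
\|(\alpha(t_k\Delta)f)_k\|_q\le C\|f\|_q .
$$

(c) \emph{Averaging against kernels.} Let $Z^*$ have co-type smaller than $r$, and let $r\ge q'$. For scalar random variables $K_k$ and $Z$-valued random variables $f_k$,
$$
|(\bE[K_kf_k])_k|\le C\max_k\|K_k\|_r\,\|(f_k)_k\|_q .
$$
Indeed, \cite[Lemma 3.1]{HV} states that $\|(K_kz_k^*)_k\|_r\le C\max_k\|K_k\|_r\,|(z_k^*)_k|$ for $z_k^*\in Z^*$. Our inequality is its dual, since UMD spaces are $K$-convex.

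\smallskip
We need three consequences of (a). First, condition on the signs $\sigma_k$ with $k\le\kappa_i$. This gives, for any integers $\kappa_i$,
\begin{equation}\label{tri}
|(\one_{k\le\kappa_i}\,x_i^k)|\le C|(x_i^k)| .
\end{equation}

The second is a form of Rota's dilation. Let $\tau_k\ge0$ be random times, nonincreasing in $k$ and independent of the walk, such that $\tau_{k_0}$ and the differences $\tau_k-\tau_{k+1}$ are independent. Put $\xi^k=\xi(\tau_k)$ and $J_k=\bE P_{\tau_k}$. Let $\eps$ be uniform and independent of all this, and let $\mathcal F_k$ be generated by the points $\eps\xi^l$, $l\le k$.

Equivalently, $\mathcal F_k$ is generated by $\eps\xi^k$ and the increments $\xi^l\xi^{l+1}$, $l<k$. So $\xi^k$ is independent of $\mathcal F_k$, and $\bE[f(\eps)|\mathcal F_k]=(J_kf)(\eps\xi^k)$. By (a),
\begin{equation}\label{rota}
\big\|\big((J_kf_k)(\eps\xi^k)\big)_k\big\|_q\le C\|(f_k)_k\|_q .
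\end{equation}

Third, take $\tau_k=ut_k/2$ in \eqref{rota} and average over the walk. We get $\|(P_{ut_k}f_k)_k\|_q\le C\|(f_k)_k\|_q$ for every $u>0$. Now write $(t\Delta)^{1/2}=c\int_0^\infty(I-P_{st})s^{-3/2}ds$, and use $I-P_{st}=\int_0^sP_{ut}\,t\Delta\,du$ for $s\le1$. This gives
\begin{equation}\label{half}
\big\|\big((t_k\Delta)^{1/2}f_k\big)_k\big\|_q\le C\|(f_k)_k\|_q+C\|(t_k\Delta f_k)_k\|_q .
\end{equation}

\subsection{Smooth weights}
We use the notation of Lemma \ref{formula}.

\begin{lem}\label{weight}
Let $1<p<\infty$, $r\ge2$, $0<\theta\le1/r$ and $N>\rho:=\max(r,2p'/\theta)$. Let $\phi>0$ be a function on $\Om_n$. Put $\psi=(J\phi)^\theta$, and let $\Psi\ge(J\phi^p)^{1/p}$. Then at every point $\eps$:
\begin{enumerate}
\item $t\sum_i|D_i\psi|^2\le C\Psi^{2\theta}$;
\item there is a random variable $K$ with $\|K\|_r\le C\Psi^\theta$ such that
$$
t\Delta(\psi\,Jv)(\eps)=\bE[K\,v(\eps\xi)]
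$$
for every vector valued function $v$.
\end{enumerate}
The constant $C$ depends only on $p,r,\theta,N$.
\end{lem}

\begin{proof}
Fix $\eps$. Put $\Phi=J\phi$ and $\Lambda=\|\phi(\eps\xi)\|_{\rho'}/\Phi(\eps)\ge1$. Interpolating between $L^1$ and $L^p$ gives $\Lambda\le(\Psi/\Phi)^{p'/\rho}$. Since $p'/\rho\le\theta/2$ and $\Phi\le\Psi$,
\begin{equation}\label{Lam}
\psi\Lambda^2\le\Psi^\theta .
\end{equation}
Let
$$
y_i=\frac{\Phi(\eps^{(i)})}{\Phi(\eps)}-1,\qquad c_i=\operatorname{sgn}(y_i)\min(|y_i|,1),\qquad H=t\sum_i\min(y_i^2,|y_i|).
$$
Then $|c_i|^\rho\le c_i^2\le c_iy_i$ and $H=t\sum c_iy_i$. As $y_i=-2D_i\Phi/\Phi$, Lemma \ref{formula} and H\"older's inequality give
$$
H=-\frac2\Phi\,\bE\Big[\Big(t\sum_ic_i\omega_i\Big)\phi(\eps\xi)\Big]\le C\Lambda\,(H^{1/2}+H^{1/\rho}).
$$
Hence $H\le C\Lambda^2$. The same lemma gives $|t\Delta\Phi|\le C\Lambda\Phi$.

For $y>-1$ and $2\le s\le1/\theta$ we have the elementary inequalities
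$$
|(1+y)^\theta-1|^s\le\min(y^2,|y|),\qquad |(1+y)^\theta-1-\theta y|\le\min(y^2,|y|).
$$
Since $D_i\psi=-\frac\psi2\big((1+y_i)^\theta-1\big)$, they yield
$$
t\sum_i|D_i\psi|^s\le\psi^sH\quad(s=2,r),\qquad
|t\Delta\psi|\le\psi\frac{|t\Delta\Phi|}\Phi+\psi H\le C\psi\Lambda^2 .
$$
Together with \eqref{Lam}, this proves (1).

For (2), use $D_i(\psi u)=\psi D_iu+uD_i\psi-2D_i\psi\,D_iu$ with $u=Jv$. By Lemma \ref{formula} we may take
$$
K=\psi\,\omega_0+t\Delta\psi-2t\sum_i(D_i\psi)\,\omega_i .
$$
By \eqref{ros}, $\|K\|_r\le C\psi(\Lambda^2+H^{1/2}+H^{1/r})\le C\psi\Lambda^2$. Apply \eqref{Lam}.
\end{proof}

\subsection{One step down}

\begin{prop}\label{lower}
Let $X$ be UMD and $1<p<p_0<\infty$. Let $r\ge\max(2,p_0)$ be such that $X$ and $X^*$ have co-type smaller than $r$. If $\theta:=1-p/p_0\le1/r$, then $B_p(X)\le C(X,p,p_0,r)\,B_{p_0}(X)$.
\end{prop}

\begin{proof}
Let $V$ be an odd field with $\|V\|_p=1$, and let $g:\Om_n\to X^*$ have $\|g\|_{p'}=1$. We must bound $\bE\la L^{-1}\sum_iV_i,g\ra$. Take $N$ as in Lemma \ref{weight}, and put $J_k=(I+t_k\Delta)^{-N}$.

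\smallskip
\emph{Step 1. Decomposition into scales.} Let
$$
\alpha(z)=\frac{z^{1/4}}{1+z},\qquad \beta(z)=z^{-3/4}\Big[\Big(\frac{1+z}{1+z/2}\Big)^{4N+1}-1\Big].
$$
Both functions satisfy the assumption of (b), and
$$
z^{1/2}(1+z)^{-4N}\alpha(z)\beta(z)=(1+z/2)^{-4N-1}-(1+z)^{-4N-1}.
$$
For $z>0$, the values of the right side at the points $t_kz$, $k\in\mathbf Z$, have telescoping sum $1$. Therefore
\begin{equation}\label{scales}
\bE\Big\la L^{-1}\sum_iV_i,g\Big\ra=\sum_{k\in\mathbf Z}t_k^{1/2}\,\bE\Big\la\sum_iV_i^k,u^k\Big\ra,
\end{equation}
where
$$
V^k=J_k^2\alpha(t_k\Delta)V,\qquad u^k=J_k^2\beta(t_k\Delta)g .
$$
Each $V^k$ is an odd field. It suffices to bound the sum over $|k|\le k_0$ uniformly in $k_0$.

\smallskip
\emph{Step 2. The weights.} The function
$$
\Big(\frac{1+t_{k+1}z}{1+t_kz}\Big)^N=\Big(\frac12+\frac1{2(1+t_kz)}\Big)^N
$$
is the Laplace transform of a probability measure on $[0,\infty)$. So there are times $\tau_k$ as in \eqref{rota} such that each $\tau_k/t_k$ has the law of $\zeta$. For these times $\bE P_{\tau_k}=J_k$. Write $\bE_\xi$ for the expectation over the times and the walk.

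Put $v^k=J_k\beta(t_k\Delta)g$, and define
$$
M_k=1+\Big|\Big(\big(J_l\alpha(t_l\Delta)V\big)(\eps\xi^l)\Big)_{l\le k}\Big|,\qquad
\Phi_k=\bE_\xi M_k,\qquad \psi_k=\Phi_k^\theta,
$$
$$
\Psi=\big(\bE_\xi M_{k_0}^p\big)^{1/p},\qquad
\Gamma=\Big(\bE_\xi\big|(v^k(\eps\xi^k))_k\big|^{p'}\Big)^{1/p'}.
$$
By (b) and \eqref{rota}, applied in $Y$ and in $X^*$,
\begin{equation}\label{norms}
\|\Psi\|_p\le C,\qquad \|\Gamma\|_{p'}\le C .
\end{equation}
The sequence $M_k$ is nondecreasing, and hence so is $\Phi_k$. Jensen's inequality gives, at every point,
\begin{equation}\label{pointwise}
1\le\Phi_k\le\Psi,\qquad |(V^l)_{l\le k}|\le\Phi_k,\qquad |(u^k)_k|\le\Gamma .
\end{equation}

The variable $M_k$ is a function of $\eps\xi^k$ and of the increments $\xi^l\xi^{l+1}$, $l<k$. These increments are independent of $(\eps,\xi^k)$. Averaging over them produces a function $\phi_k(\eps\xi^k)$, with $\Phi_k=J_k\phi_k$ and $J_k\phi_k^p\le\Psi^p$. Thus Lemma \ref{weight} applies to $\psi_k$ with $t=t_k$, and with the same $\Psi$ for all $k$.

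\smallskip
\emph{Step 3. Division by the weights.} Fix $\eps$. Let $0\le\lambda_{ki}\le1/\psi_k(\eps)$ be nonincreasing in $k$ for each $i$. We claim that
\begin{equation}\label{divide}
|(\lambda_{ki}V_i^k(\eps))|\le C\Psi(\eps)^{1-\theta}.
\end{equation}
Consider the block of indices $k$ with $2^j\le\Phi_k(\eps)<2^{j+1}$. By \eqref{pointwise}, the double sequence $(V_i^k(\eps))$ restricted to this block has norm at most $2^{j+1}$. On the block,
$$
\lambda_{ki}=\int_0^{2^{-j\theta}}\one_{\lambda_{ki}>s}\,ds ,
$$
and by monotonicity each integrand has the form $\one_{k\le\kappa_i}$. By \eqref{tri}, the block contributes at most $C2^{j(1-\theta)}$. Summing over $j\ge0$ with $2^j\le\Psi(\eps)$ proves \eqref{divide}.

To keep the fields odd, we divide by the larger of the two weights on each edge:
$$
W_i^k(\eps)=\frac{V_i^k(\eps)}{\max\big(\psi_k(\eps),\psi_k(\eps^{(i)})\big)} .
$$
Since $(1-\theta)p_0=p$, \eqref{divide} and \eqref{norms} give
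\begin{equation}\label{W}
\|(W_i^k)\|_{p_0}\le C .
\end{equation}
Moreover,
\begin{equation}\label{split}
V_i^k=\psi_kW_i^k+e_i^k\,\frac{V_i^k}{\psi_k},\qquad
e_i^k(\eps)=\psi_k(\eps)\Big(1-\frac{\psi_k(\eps)}{\psi_k(\eps^{(i)})}\Big)_+\le2|D_i\psi_k(\eps)| .
\end{equation}
We insert \eqref{split} into \eqref{scales} and estimate the two resulting sums.

\smallskip
\emph{Step 4. The error term.} Fix $\eps$ and put $K_k=t_k^{1/2}\sum_ie_i^k\delta_i$. By Khintchine's inequality and Lemma \ref{weight}(1), $\|K_k\|_r\le C\Psi^\theta$. Also
$$
t_k^{1/2}\sum_ie_i^k\frac{V_i^k}{\psi_k}=\bE_\delta\Big[K_k\sum_i\delta_i\frac{V_i^k}{\psi_k}\Big].
$$
Apply (c) in $X$ with $q=2$, and then \eqref{divide} with $\lambda_{ki}=1/\psi_k$. The sequence on the left, indexed by $k$, has norm at most $C\Psi^\theta\Psi^{1-\theta}=C\Psi$. By \eqref{pointwise} and \eqref{norms},
$$
\Big|\sum_kt_k^{1/2}\,\bE\Big\la\sum_ie_i^k\frac{V_i^k}{\psi_k},u^k\Big\ra\Big|\le C\,\bE[\Psi\Gamma]\le C .
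$$

\emph{Step 5. The main term.} For each choice of signs, $W^\sigma=\sum_k\sigma_kW^k$ is an odd field, and
$$
\sum_kt_k^{1/2}\,\bE\Big\la\sum_iW_i^k,\psi_ku^k\Big\ra
=\bE_\sigma\bE\Big\la L^{-1}\sum_iW_i^\sigma,\ \sum_k\sigma_k(t_k\Delta)^{1/2}(\psi_ku^k)\Big\ra .
$$
Apply \eqref{below} at the exponent $p_0$ to $W^\sigma$. By the H\"older and Kahane inequalities, \eqref{W} and \eqref{half}, the right side is at most
$$
CB_{p_0}(X)\Big(\|(\psi_ku^k)_k\|_{p_0'}+\big\|\big(t_k\Delta(\psi_ku^k)\big)_k\big\|_{p_0'}\Big)
$$
in absolute value.

By \eqref{pointwise} and the contraction principle, $|(\psi_ku^k)_k|\le\Psi^\theta\Gamma$. Next, $u^k=J_kv^k$. So Lemma \ref{weight}(2), and (c) in $X^*$ with $q=p'$, give at every point
$$
\big|\big(t_k\Delta(\psi_ku^k)\big)_k\big|\le C\Psi^\theta\Gamma .
$$
Finally, $1/p_0'=\theta/p+1/p'$, and hence $\|\Psi^\theta\Gamma\|_{p_0'}\le\|\Psi\|_p^\theta\|\Gamma\|_{p'}\le C$. The main term is at most $CB_{p_0}(X)$, and the proposition follows.
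\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Proposition \ref{raise} covers $p>p_0$ and gives the bound $CpB_2(X)$. By Lemma \ref{umd}, $X$ is UMD, so $X$ and $X^*$ have finite co-type. Fix $r$ as in Proposition \ref{lower}. The same $r$ serves for every smaller exponent. Each application of that proposition lowers the exponent by any factor in $[1-1/r,1)$, so finitely many applications reach any $p\in(1,p_0)$.
\end{proof}

\section{Examples: $X=L^q$ and $X=S_q$}\label{ex}

We prove Corollary \ref{cor}. By Theorems \ref{thmB} and \ref{thmA}, it is enough to check one convenient exponent for each space.

\subsection{Scalar functions and $L^q$}
If $\widehat f_i(A)$ are the Walsh coefficients of $f_i$, then
$$
\frac1{|A|}\Big(\sum_{i\in A}\widehat f_i(A)\Big)^2\le\sum_{i\in A}\widehat f_i(A)^2 .
$$
So $B_2(\bR)=1$, and Theorem \ref{thmB} gives the upper bound in (3). The lower bound follows from Lemma \ref{umd}, because the norm of the Hilbert transform on $L^p(\mathbf T)$ is at least $cp$.

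Fubini's theorem and Kahane's inequality give $B_q(L^q(\mu;X))\le C_qB_q(X)$. Apply Theorem \ref{thmB} first to $X$ and then to $L^q(\mu;X)$. This proves (1).

\subsection{Quantum random variables}
For $S_q$ we take $p=q\ge2$. The argument in this case is Lust-Piquard's \cite{LP,ELP}, run with matrix coefficients, and we claim no novelty for it.

Let $Q_j,P_j$ be two anticommuting Pauli matrices acting on the $j$-th tensor factor of $M_{2^n}$, with the normalized trace. The map
$$
f\mapsto\widetilde f=\sum_A\widehat f(A)\otimes Q_A,\qquad Q_A=\prod_{j\in A}Q_j,
$$
is an isometry of $L^q(\Om_n;S_q)$ into $L^q(B(\ell^2)\otimes M_{2^n})$. Let $\mathcal P$ be the conditional expectation onto its range. Let $\mathcal R(\vartheta)$ be the group of automorphisms with
$$
Q_j\mapsto Q_j\cos\vartheta+P_j\sin\vartheta,\qquad P_j\mapsto P_j\cos\vartheta-Q_j\sin\vartheta,
$$
and put
$$
\mathcal H=\mathrm{p.v.}\int_{-\pi/2}^{\pi/2}\mathcal R(\vartheta)\,\frac{\operatorname{sgn}\vartheta}{(-\log\cos\vartheta)^{1/2}}\,d\vartheta .
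$$
The kernel differs from $\sqrt2\cot\vartheta$ by a bounded function, and noncommutative $L^q$ is UMD. By transference, $\|\mathcal H\|\le C_q$. The integral of $\cos^{m-1}\vartheta\sin\vartheta$ against the kernel is $c/\sqrt m$, with $c=2\sqrt\pi$.

Given $f_1,\dots,f_n$, let $a_j$ be the image of $\eps_jD_jf_j$. It commutes with $P_j$. Conjugation by $\prod_{\delta_j=-1}Q_j$ fixes every $a_j$ and replaces $P_j$ by $\delta_jP_j$. So the noncommutative Khintchine inequality \cite{LP86} gives, for $q\ge2$,
\begin{equation}\label{nc}
\Big\|\sum_jP_ja_j\Big\|_q\asymp\max\Big(\Big\|\Big(\sum_j a_j^*a_j\Big)^{1/2}\Big\|_q,\Big\|\Big(\sum_j a_ja_j^*\Big)^{1/2}\Big\|_q\Big)\asymp\|(D_jf_j)_j\|_q .
\end{equation}
For $j\in A$ we have $\mathcal P\mathcal H(P_jQ_{A\setminus j})=-c|A|^{-1/2}Q_A$. Hence $\mathcal P\mathcal H\sum_jP_ja_j$ is the image of $-cL^{-1}\sum_jD_jf_j$, and $B_q(S_q)<\infty$.

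Now take all $f_j=L^{-1}f$. Conjugate $\mathcal H\widetilde f$ as above. The part of the result of degree one in $\delta$ is $c\sum_j\delta_jP_ja_j$. By $K$-convexity and \eqref{nc}, $A_q(S_q)<\infty$.

For $1<q<2$, duality gives $B_q(S_q)\le A_{q'}(S_{q'})<\infty$. Theorems \ref{thmB} and \ref{thmA} now give (2). \qed

\section{Counterexample: UMD is not sufficient}

By Lemma \ref{umd}, finite co-type does not imply \eqref{below}: the estimate fails for $X=L^1$. One might then hope that \eqref{below} is equivalent to UMD, which would make Theorem \ref{thmB} a consequence of the classical theory. The following example rules this out.

\begin{prop}\label{cex}
For every $2<q<\infty$ there is a quotient $X$ of $\ell^q$ such that $B_p(X)=\infty$ for all $1<p<\infty$.
\end{prop}

\begin{proof}
Let $E=L^q(\Om_d\times\{1,\dots,m\}^d)$, with uniform probability and variables $(x,\kappa)$. Let $\mathcal N$ be spanned by the functions which, for some $i$, do not depend on $x_i$ and have zero mean in $\kappa_i$. Averaging in $\kappa$ annihilates $\mathcal N$. So a function of $x$ alone has the same norm in $E/\mathcal N$ as in $E$.

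The cube $\Om_{dm}$, with coordinates $\eps_{ik}$, acts isometrically on $E$ by
$$
\pi_\eps\varphi(x,\kappa)=\varphi\big((x_i\eps_{i\kappa_i})_i,\kappa\big),
$$
and this action preserves $\mathcal N$. Given scalar functions $f_1,\dots,f_d$ of $x$, put $v_{ik}=\one_{\kappa_i=k}D_if_i$ and $V_{ik}(\eps)=\pi_\eps v_{ik}$. This is an odd field, and
$$
L^{-1}\sum_{i,k}V_{ik}=\pi_\eps\Big(L^{-1}\sum_iD_if_i\Big).
$$
Since $(\one_{\kappa_i=k}-\frac1m)(f_i-D_if_i)\in\mathcal N$, we have
$$
\sum_{i,k}\delta_{ik}v_{ik}\equiv\sum_i\delta_{i\kappa_i}f_i-\sum_i\Big(\frac1m\sum_k\delta_{ik}\Big)(f_i-D_if_i)\pmod{\mathcal N}.
$$
The last sum tends to zero in mean square as $m\to\infty$.

Let $X$ be the $\ell^q$-sum of the spaces $E/\mathcal N$ over all $d$ and $m$. If $B_p(X)<\infty$, then the formulas above and Khintchine's inequality give
$$
\Big\|L^{-1}\sum_iD_if_i\Big\|_q\le C_qB_p(X)\Big\|\Big(\sum_if_i^2\Big)^{1/2}\Big\|_q
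$$
for all $d$ and all $f_i$. By duality $A_{q'}(\bR)<\infty$, which contradicts Lamberton's example.
\end{proof}

\section{Open problems}

\subsection{A single function}
Both halves of the proof of Theorem \ref{thmB} replace a given field by a truncated or reweighted one. This preserves oddness, but not the property of being a gradient. So the proof says nothing about a space for which only the special case $\|\Delta^{1/2}f\|_p\le C\|(D_if)_i\|_p$ is assumed. Is that inequality also independent of $p\in(1,\infty)$? Does it imply \eqref{below}?

\subsection{Constants and the class of spaces}
Section \ref{down} gives no useful bound for $B_p(X)$ as $p\to1$. Is $B_p(X)\le C(X)/(p-1)$ for $1<p\le2$ whenever $B_2(X)<\infty$?

The condition $B_2(X)<\infty$ defines a proper subclass of the UMD spaces. It is stable under passing to subspaces and under $X\mapsto L^q(\mu;X)$ for $1<q<\infty$, but not under passing to quotients. We do not know a description of it that avoids the cube.

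\end{document}
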